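# CERTIFY THE EFFECT OR PREDICT THE ATTRIBUTE: THE PRICE OF PRINCIPAL COUNTERFACTUAL FAIRNESS FOR TWO GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal counterfactual fairness forbids a protected attribute to change the decision of anyone whose outcome it does not change. These individuals cannot be recognized from their records, and existing post-processing only ensures that the data no longer refute fairness. This paper determines what it costs to guarantee fairness itself. We assume a binary attribute, discrete covariates and outcomes, ignorability, and a known but arbitrary class containing the true causal model. We assume no overlap and no propensity model.

Our procedure keeps a decision when it can certify an effect, and otherwise replaces the individual's attribute by a prediction of it. It is fair under every model in the class. Under any chosen reference model, its expected number of decision changes is within a factor of two of optimal, in the worst case over subcohorts. This holds even against procedures that face only coin-flip attributes, and in that comparison the factor is sharp. For nondegenerate classes of deterministic binary outcomes, the optimal error of exactly fair learning from $n$ records has order $\min\{1,(\mathrm{VC}+\mathrm{pd})/n\}$, where $\mathrm{pd}$ is a new combinatorial dimension. For noisy binary outcomes with finite fat-shattering dimensions, we characterize when protecting individuals of unaffected risk is compatible with vanishing excess error.

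## 1 INTRODUCTION

Algorithms that admit students or select athletes are expected to treat protected attributes fairly. Counterfactual fairness (Kusner et al., 2017) asks that no decision respond to such an attribute. This can ask too much, since a leg disability may be irrelevant to an examination and decisive in a race. The paper *Rethinking Counterfactual Fairness: On Which Individuals to Enforce, and How?* (henceforth RCF) therefore proposed *principal counterfactual fairness* (PCF), which requires $D(0)=D(1)$ only for individuals with $Y(0)=Y(1)$.

How to enforce this requirement has remained open. RCF overwrites decisions at random until their distribution is compatible with some fair causal model. That model need not be the true one, and a person who was treated unfairly remains so whenever the coins leave their decisions untouched. A guarantee has to protect everyone whose outcome *might* be unaffected. This looks especially costly without overlap: if nobody resembling an applicant has been seen with a disability, the effect of disability on that applicant may be impossible to establish. Can PCF be guaranteed, and how many decisions must change?

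Earlier work falls into two lines. The first studies what data reveal about principal strata (Frangakis and Rubin, 2002). The bounds of RCF are relatives of the instrumental inequality (Pearl, 1995), which Bhadane et al. (2025) apply to fairness. Kwon and Roth (2026) bound the share of a stratum whose response is affected. Wu and Mao (2025) and Koch and Imai (2026) identify strata under further assumptions, and Cai et al. (2025) identify average effects without overlap by extrapolation. These results do not produce a fair decision rule.

The second line studies learning with guarantees on every input. It includes reliable and one-sided learning (Natarajan, 1987; Rivest and Sloan, 1988; Kivinen, 1995; El-Yaniv and Wiener, 2010), which is closely tied to the star number (Hanneke and Yang, 2015). Closest in spirit, Joseph et al. (2016) allow unequal treatment only when the data justify it. We borrow that principle. In our problem, however, the property to be certified involves two potential outcomes, of which only one is recorded. Moreover, an uncertified individual still needs a decision, and the best equal decision depends on a propensity that we leave unrestricted.

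Table 1: Guarantees for principal counterfactual fairness. Our results assume a binary attribute and Assumption 1.

| Result | Outcomes | Fairness guarantee | Cost |
| --- | --- | --- | --- |
| RCF | binary | compatible with some fair model, asymptotically | minimal within a family of random overwrites |
| Theorem 2 | discrete, random | holds under the true model | changes under a reference model within a factor 2 of minimax over subcohorts |
| Theorem 3 | deterministic | holds for every individual on every sample | minimax error up to constants, for nondegenerate binary classes |
| Theorem 4 | noisy binary, finite fat-shattering | protects everyone of unaffected risk, with high probability | vanishing excess error exactly when all star numbers are finite |

We show that the two difficulties offset each other. Once we allow for the effects that are hard to certify under every assignment, the remaining failures occur where the attribute is predictable. There, equal treatment changes few decisions.

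The contributions are as follows.

- We prove a "certify or predict" theorem for any notion of uncertainty that decreases with data (Theorem 1). It extends the one-inclusion theorem of Haussler, Littlestone and Warmuth (1994), which Bergam et al. (2026) and Pabbaraju (2026) have recently extended in other directions.
- We obtain a fair post-processor for every model class in our setting. Under a reference model and in the worst case over subcohorts, arbitrary attribute assignment costs at most twice as much as coin flips (Theorem 2).
- We determine the optimal rate of exactly fair learning for deterministic binary outcomes (Theorem 3), and characterize learnability for noisy binary outcomes under risk protection (Theorem 4).
- We show that observing only one potential outcome can square the sample complexity, and that for linear threshold outcomes with two covariates no method beats a lottery in the worst case (Section 5).

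## 2 PRELIMINARIES

Individual $i$ has a pre-treatment covariate $x_i\in\mathcal X$, an attribute $a_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)\in\mathcal Y$. The sets $\mathcal X$ and $\mathcal Y$ are countable. We observe the *record* $(x_i,a_i,Y_i(a_i))$. A *model* $h$ specifies a joint law of $(Y(0),Y(1))$ for each $x$, and $\mathcal H$ is a known class of models.

**Assumption 1** (Ignorability and model class). *For some unknown $h\in\mathcal H$, given all covariates and attributes, the pairs $(Y_i(0),Y_i(1))$ are independent with laws $h(\cdot\mid x_i)$.*

Models need not be identifiable, and nothing else is assumed about the attributes.

A pair $(x,a)$ is a *cell*, and a *design* $\Delta$ is a finite multiset of cells. We write $\mathbb E_h^\Delta$ for expectation over the outcomes observed at $\Delta$ under $h$. For a *cohort* $\mathbf x=(x_1,\dots,x_N)$, an assignment $a$ and a set $T\subseteq[N]$, put
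$$\Delta_T(a)=\{(x_j,a_j):j\in T\},\qquad \Delta_{-i}(a)=\Delta_{[N]\setminus i}(a).$$
A *rule* $D$ assigns a decision to each cell. It *splits* $x$ if $D(x,0)\ne D(x,1)$.

Each model has a set $Z_h\subseteq\mathcal X$ of protected covariates. Theorem 2 allows any choice, and we use two.

- *Stratum protection:* $Z_h=\{x:\mathbb P_h(Y(0)=Y(1)\mid x)>0\}$.
- *Risk protection,* for outcomes in $[0,1]$: $Z_h=\{x:\mathbb E_h[Y(0)\mid x]=\mathbb E_h[Y(1)\mid x]\}$.

For deterministic outcomes the two coincide.

A *procedure* gives individual $i$ a pair $(D_i'(0),D_i'(1))$, computed from the covariates, the other individuals' records and independent coins. The decision received is $D_i'(a_i)$. The individual's own outcome is unavailable when the decision is made.

**Definition 1** ($\alpha$-fairness). *A procedure is $\alpha$-fair if, for every $h\in\mathcal H$, every cohort, every assignment and every $i$ with $x_i\in Z_h$,*
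$$\mathbb P_h(D_i'(0)\ne D_i'(1))\le\alpha .$$

The decision pair of $i$ is independent of $(Y_i(0),Y_i(1))$. Under stratum protection, Definition 1 therefore says exactly that
$$\mathbb P_h\big(D_i'(0)=D_i'(1)\mid Y_i(0)=Y_i(1)\big)\ge1-\alpha$$
whenever the conditioning event has positive probability. For $\alpha=0$ this is PCF as in Definition 7 of RCF.

## 3 CERTIFYING OR PREDICTING

We first isolate the combinatorial fact behind the procedure. All proofs are in Appendix A.

**Definition 2** (Uncertainty and price). *An uncertainty function is a map $\beta(x\mid\Delta)\in[0,1]$ that does not increase when cells are added to $\Delta$. The price of a cohort is*
$$q(\mathbf x)=\max_{T\subseteq[N]}\ \sum_{i\in T}\ \min_{b\in\{0,1\}^T}\beta\big(x_i\mid\Delta_{T\setminus i}(b)\big).$$

The minimum is inside the sum. Within each subcohort $T$, an individual is charged only for the uncertainty that remains under the assignment most favorable to that individual.

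**Theorem 1** (Certify or predict). *For every uncertainty function there is a predictor $p(x\mid\Delta)\in[0,1]$ such that, for every cohort $\mathbf x$ and every $a\in\{0,1\}^N$,*
$$\sum_{i=1}^N\beta\big(x_i\mid\Delta_{-i}(a)\big)\,\big|p\big(x_i\mid\Delta_{-i}(a)\big)-a_i\big|\le q(\mathbf x).$$

The second factor is the probability that a Bernoulli guess with mean $p$ misses $a_i$. An unfavorable assignment may leave everyone uncertain. Still, in expectation at most $q(\mathbf x)$ individuals are both uncertain and mispredicted.

To recover the classical one-inclusion theorem, treat $a$ as a label, and let $\beta$ indicate that a concept class permits both labels at $x$ given $\Delta$. Then $q$ is at most the VC dimension. In our application, the attributes follow no concept class.

## 4 ENFORCING PRINCIPAL COUNTERFACTUAL FAIRNESS

### 4.1 POST-PROCESSING

Fix a deployed rule $D$, a level $\alpha\in[0,1]$ and a *reference model* $g\in\mathcal H$, such as the model offered to justify $D$. We require fairness under every model, and want few changes if $g$ is true.

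A *certification test* for $x$ at design $\Delta$ is a function $\varphi\in[0,1]$ of the observed outcomes such that $\mathbb E_h^\Delta\varphi\le\alpha$ whenever $x\in Z_h$. Define
$$\beta(x\mid\Delta)=\mathbb I(D\text{ splits }x)\cdot\min_\varphi\mathbb E_g^\Delta[1-\varphi].\tag{1}$$
The minimum is attained, because the tests form a nonempty compact set under pointwise convergence and the objective is continuous. A test can ignore additional data, so $\beta$ is an uncertainty function.

Let $p$ be the predictor of Theorem 1. The post-processor treats each individual as follows.

1. If $D$ does not split $x_i$, keep both decisions.
2. Otherwise, evaluate an optimal test $\varphi$ on the other records, and keep both decisions with probability $\varphi$.
3. If they are not kept, draw $\hat a\sim\mathrm{Bernoulli}(p(x_i\mid\Delta_{-i}(a)))$ and set $D_i'(0)=D_i'(1)=D(x_i,\hat a)$.

For any procedure $\Pi$, let $C_\Pi(T,a)$ be the expected number of $i\in T$ with $D_i'(a_i)\ne D(x_i,a_i)$, when $\Pi$ is run on the subcohort $T$ and $g$ is true. Taking infima over $\alpha$-fair procedures, define
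$$\mathrm{OPT}(\mathbf x)=\inf_\Pi\max_T\max_a C_\Pi(T,a),\qquad
\mathrm{OPT}_{\rm coin}(\mathbf x)=\inf_\Pi\max_T\ 2^{-|T|}\!\!\sum_{a\in\{0,1\}^T}\!\!C_\Pi(T,a).$$

**Theorem 2** (The price of fairness). *Under Assumption 1, for any $\mathcal H$, protected sets, $D$, $g$ and $\alpha$, the post-processor is $\alpha$-fair. Under $g$, it changes at most $q(\mathbf x)$ decisions in expectation, for every cohort and assignment. Moreover,*
$$\tfrac12q(\mathbf x)\le\mathrm{OPT}_{\rm coin}(\mathbf x)\le\mathrm{OPT}(\mathbf x)\le q(\mathbf x).$$
*The ratio $\mathrm{OPT}/\mathrm{OPT}_{\rm coin}$ can be arbitrarily close to $2$.*

Both optima require fairness conditional on the assignment, and both take the worst subcohort. The latter is necessary: without it, the example proving sharpness has an unbounded ratio.

The result also covers new individuals. If cells are i.i.d. from any distribution and $n$ records are available, exchangeability shows that under $g$ a new decision changes with probability at most $\mathbb E\,q(X_1,\dots,X_{n+1})/(n+1)$.

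Theorem 2 also shows a limit of PCF itself. If $D$ splits $x$ and $x\in Z_g$, then $\beta(x\mid\Delta)=1-\alpha$ for every design. Under stratum protection with $\alpha=0$, PCF thus relaxes counterfactual fairness only where the attribute changes the outcome with probability one. We therefore study stratum protection for deterministic outcomes, and use risk protection for noisy ones.

### 4.2 LEARNING WITH DETERMINISTIC OUTCOMES

We now remove the reference model. Let each $h\in\mathcal H$ be a function with $Y(a)=h(x,a)$. A learner receives $n$ records whose cells are i.i.d. from an arbitrary distribution $P$, and outputs a rule $D'$ with values in $\mathcal Y$. Its error is $P(D'(X,A)\ne h(X,A))$.

The learner is $\alpha$-fair if, for every $h$ and $P$, it splits each $x\in Z_h$ with probability at most $\alpha$. Let $R_n^\alpha$ be the minimax expected error among such learners. Thus $R_n^1$ is the unconstrained minimax error.

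**Definition 3** (Protection dimension). *A sequence $x_1,\dots,x_d$ is contested for $D$ if $D$ splits every $x_i$ and, for every $a\in\{0,1\}^d$:*

1. *some $h\in\mathcal H$ fits all the records $(x_j,a_j,D(x_j,a_j))$;*
2. *for each $i$, some $h\in\mathcal H$ with $x_i\in Z_h$ fits those records with $j\ne i$.*

*Let $\mathrm{pd}(\mathcal H,D)$ be the supremum of such $d$, and let $\mathrm{pd}(\mathcal H)=\sup_D\mathrm{pd}(\mathcal H,D)$.*

**Theorem 3.** *Let outcomes be deterministic, $n\ge1$ and $\alpha<1$.*

*(a) Every rule $D$ can be post-processed, using $n$ records, into a rule $D'$ that never splits any $x\in Z_h$ and satisfies, for all $h$ and $P$,*
$$\mathbb E\,P\big(D\text{ is correct and }D'\text{ is wrong}\big)\le\frac{\mathrm{pd}(\mathcal H,D)}{n+1}.$$

*(b) Suppose $\mathrm{pd}(\mathcal H,D)\ge2$. For every $\alpha$-fair learner there are $h$ and $P$ under which $D$ has zero error, while the learner's expected error is at least*
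$$(1-\alpha)\,\frac{\min\{\mathrm{pd}(\mathcal H,D)-1,\ n\}}{2e(n+1)}.$$

*(c) Suppose outcomes are binary and $\max\{\mathrm{VC}(\mathcal H),\mathrm{pd}(\mathcal H)\}\ge2$. Then, with universal constants,*
$$R_n^0=\Theta\Big(\min\Big\{1,\ \frac{\mathrm{VC}(\mathcal H)+\mathrm{pd}(\mathcal H)}{n}\Big\}\Big).$$
*The same rate holds for $R_n^\alpha$, with constants depending only on $\alpha$.*

Hence tolerating any fixed violation probability below one does not improve the rate.

### 4.3 LEARNING WITH NOISY OUTCOMES

Let outcomes be binary, and describe each model by its risk $r(x,a)=\mathbb P(Y(a)=1\mid x)$. Let $\mathcal R$ be the class of risks, with $Z_r=\{x:r(x,0)=r(x,1)\}$. The Bayes rule $\mathbb I(r\ge1/2)$ splits no protected $x$, and we measure excess error relative to it. The next notion adapts the scale-sensitive star number of Foster et al. (2021).

**Definition 4** (Star number). *For $\gamma\in(0,1/2]$, a sequence $x_1,\dots,x_N$, with repetitions allowed, is a $\gamma$-star if there are $r_0,r_1,\dots,r_N\in\mathcal R$ such that, for every $i\in[N]$:*

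1. *one of $r_0(x_i,0),r_0(x_i,1)$ is at most $\frac12-\gamma$ and the other is at least $\frac12+\gamma$;*
2. *$x_i\in Z_{r_i}$ and $\sum_{j\ne i}\sum_{a}\big(r_i(x_j,a)-r_0(x_j,a)\big)^2\le1$.*

*Let $s_\gamma$ be the supremum of such $N$.*

**Theorem 4** (Dichotomy). *Suppose Assumption 1 holds, records are i.i.d., and $\mathcal R$ has finite fat-shattering dimension at every scale.*

*(a) Suppose $s_\gamma<\infty$ for all $\gamma$. For all $\varepsilon,\delta>0$ there are a sample size and a learner such that, for every $r\in\mathcal R$ and every $P$, with probability at least $1-\delta$ the output splits no $x\in Z_r$ and has excess error at most $\varepsilon$.*

*(b) Suppose $s_\gamma=\infty$ for some $\gamma$, and consider only distributions with $P(A=1\mid X)=1/2$. At any sample size, let a learner satisfy*
$$\mathbb P\big(D'(X,0)\ne D'(X,1)\mid X\in Z_r\big)\le\alpha$$
*for all $r$ and all such $P$ with $P(X\in Z_r)>0$. Then its worst-case expected excess error is at least $\gamma(1-\alpha)$.*

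The positive part protects all individuals at once and needs no overlap. The negative part holds with perfect overlap, for learners that are fair only on average. For deterministic outcomes, its conditional probability is one minus the PCF score used in the experiments of RCF.

## 5 EXAMPLES

### 5.1 WHERE FAIRNESS IS AFFORDABLE

**Totally bounded classes.** Suppose $\mathcal R$ is totally bounded in the supremum norm, and partition it into finitely many sets of diameter at most $\gamma/2$. In a $\gamma$-star, $r_j$ differs from $r_0$ by at least $\gamma$ at some cell of $x_j$. Any $r_i$ in the same set differs from $r_0$ there by at least $\gamma/2$. Each set therefore accounts for at most $1+4/\gamma^2$ indices, and Theorem 4(a) applies. This covers finite-dimensional logistic regression with bounded features and coefficients, and uniformly Lipschitz risks on a bounded Euclidean domain.

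**Linear means.** Here certifying and predicting both reduce to least squares, and the guarantee is uniform over models.

**Proposition 1.** *Under Assumption 1, let outcomes lie in $[0,1]$ with means $\theta^\top z(x,a)$, for known features $z(x,a)\in\mathbb R^d$. For $\alpha\in(0,1)$ and any rule $D$, a least-squares post-processor is $\alpha$-fair under risk protection. For every $\theta$, cohort, assignment and $\gamma\in(0,1]$, it changes in expectation at most $(8\log(2/\alpha)+4)\,d/\gamma^2$ decisions among individuals whose mean effect has magnitude at least $\gamma$.*

This bound does not grow with the cohort.

### 5.2 WHERE IT IS NOT

**Linear thresholds.** Let $\mathcal X=\mathbb Q^2$ and $Y(a)=\mathbb I(w^\top x+\theta_a\ge0)$, a class of VC dimension at most four. Fix $(\theta_0,\theta_1)=(-1,1)$ and distinct rational points $x_1,\dots,x_N$ on the unit circle. With $w=0$ we have $Y(a)=a$. With $w=x_i$, the only cell of these points that changes is $(x_i,0)$, and $x_i$ becomes unaffected. Thus $s_{1/2}=\infty$.

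By Theorem 4(b), any learner guaranteeing a PCF score of $1-\alpha$ has worst-case error at least $(1-\alpha)/2$, at every sample size. A lottery attains this asymptotically: use an unconstrained learner with probability $\alpha$, and otherwise decide by a coin that ignores the attribute.

**The missing potential outcome.** Let $\mathcal X$ be an $m\times m$ grid with $m\ge2$. Let $\mathcal H$ contain $h_0(x,a)=a$, together with every function that equals $h_0$ outside one row and gives arbitrary unaffected binary outcomes on that row. All $m^2$ points are contested for $h_0$: given $a$ and $i$, take the row of $x_i$ and set its outcomes equal to the assigned attributes. By Theorem 3(b), exactly fair learning has error at least $1/(4e)$ for $1\le n<m^2$.

If records showed both potential outcomes, error $2m/(n+1)$ would be achievable. Predict $a$ in any row containing an observed affected individual. Elsewhere, give both attribute values the outcome recorded at $x$, or zero if there is none. This rule is exactly fair. It makes at most one leave-one-out mistake in each affected row, and at most $m$ in the unaffected row.

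**Three groups.** The comparison with uniform assignment in Theorem 2 needs a binary attribute. Let $\mathcal H$ consist of two models, with outcome profiles $g=(0,1,0)$ and $h=(0,1,1)$ at every $x$, and let $D=g$. If attribute $2$ never occurs, both models fit, and exact PCF forces $D'(0)=D'(2)=D'(1)$. Some assignment then requires at least $N/2$ changes in expectation. With uniform attributes, one record with attribute $2$ identifies the model, so a cohort of size $m$ needs at most $m(2/3)^{m-1}\le4/3$ expected changes.

## 6 CONCLUSION

For two groups, principal counterfactual fairness can be guaranteed without identifying the principal strata and without overlap. It should be enforced on everyone whose effect cannot be certified, by giving them the decision for their predicted attribute. The price of this procedure is within a factor of two of the minimax value in Theorem 2, and the same idea yields the optimal learning rate for deterministic binary outcomes.

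The guarantees require ignorability and a correctly specified model class. Theorem 2 bounds changes only under the reference model, and Theorem 4 concerns risk protection, which differs from the definition of RCF when outcomes are noisy. The general predictor solves a linear program of exponential size. Efficient versions beyond Proposition 1, and a corresponding theory for more groups, remain open.

## REFERENCES

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- R. Anstee, L. Rónyai, A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.
- N. Bergam, S. Deng, D. Hsu. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208, 2026.
- S. Bhadane, J. Mooij, P. Boeken, O. Zoeter. Revisiting the Berkeley admissions data. arXiv:2502.10161, 2025.
- Y. Cai, A. Kalavasis, K. Mamali, A. Mehrotra, M. Zampetakis. What makes treatment effects identifiable? arXiv:2506.04194, 2025.
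- R. El-Yaniv, Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT*, 2021.
- C. Frangakis, D. Rubin. Principal stratification in causal inference. *Biometrics*, 2002.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: classic and contextual bandits. *NeurIPS*, 2016.
- J. Kivinen. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 1995.
- B. Koch, K. Imai. A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900, 2026.
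- M. Kusner, J. Loftus, C. Russell, R. Silva. Counterfactual fairness. *NeurIPS*, 2017.
- S. Kwon, J. Roth. Testing mechanisms. arXiv:2404.11739, version of 2026.
- B. Natarajan. On learning Boolean functions. *STOC*, 1987.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.
- RCF. Rethinking counterfactual fairness: on which individuals to enforce, and how? Manuscript.
- R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.
- P. Wu, X. Mao. The promises of multiple experiments. arXiv:2504.20470, 2025.

## A PROOFS

A set $F\subseteq\{0,1\}^N$ *shatters* $T$ if every $b\in\{0,1\}^T$ extends to a member of $F$. We use the known order-shattering construction (Anstee et al., 2002), and prove the properties we need.

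**Lemma 1.** *One can assign to each $F\subseteq\{0,1\}^N$ a family $\mathcal S(F)$ of subsets of $[N]$ such that:*

1. *$|\mathcal S(F)|=|F|$;*
2. *$F\subseteq F'$ implies $\mathcal S(F)\subseteq\mathcal S(F')$;*
3. *$F$ shatters every $T\in\mathcal S(F)$;*
4. *if $F$ is invariant under flipping coordinate $i$, then $\mathcal S(F)$ is invariant under $T\mapsto T\triangle\{i\}$.*

**Proof.** For $N=0$, let $\mathcal S(F)$ be empty if $F$ is empty, and $\{\emptyset\}$ otherwise. For $N\ge1$, put $F_c=\{u:(u,c)\in F\}$ and
$$\mathcal S(F)=\mathcal S(F_0\cup F_1)\ \cup\ \{T\cup\{N\}:T\in\mathcal S(F_0\cap F_1)\}.$$
We argue by induction. Property 1 follows from $|F_0\cup F_1|+|F_0\cap F_1|=|F|$. Property 2 holds because union and intersection are monotone. Property 3 holds because members of $F_0\cup F_1$ have an extension in $F$, and members of $F_0\cap F_1$ have both. For property 4, if $i=N$ then $F_0=F_1$. If $i<N$, then $F_0\cup F_1$ and $F_0\cap F_1$ inherit the invariance. $\square$

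Fix a cohort, and let $a^{\oplus i}$ be $a$ with coordinate $i$ flipped. Give the cube edge $\{a,a^{\oplus i}\}$ the weight $w_i(a)=\beta(x_i\mid\Delta_{-i}(a))$. Let $W(V)$ be the total weight of edges with both ends in $V$.

The next argument develops the shifting proof of Haussler (1995). The new step is to apply the same construction to every level set of the weights in every direction.

**Lemma 2.** *For every $V\subseteq\{0,1\}^N$, we have $W(V)\le q(\mathbf x)\,|V|$.*

**Proof.** Put $F_{i,t}=\{a\in V:a^{\oplus i}\in V,\ w_i(a)>t\}$. This set is invariant under flipping $i$. By properties 1 and 4, exactly $|F_{i,t}|/2$ members of $\mathcal S(F_{i,t})$ contain $i$. By property 2, they all lie in $\mathcal S(V)$. Hence
$$W(V)=\sum_{i=1}^N\int_0^1\frac{|F_{i,t}|}{2}\,dt=\sum_{T\in\mathcal S(V)}\ \sum_{i\in T}\int_0^1\mathbb I\big(T\in\mathcal S(F_{i,t})\big)\,dt .$$
If $T\in\mathcal S(F_{i,t})$, then by property 3 every $b\in\{0,1\}^T$ extends to some $a\in F_{i,t}$. Monotonicity of $\beta$ gives
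$$\beta\big(x_i\mid\Delta_{T\setminus i}(b)\big)\ge w_i(a)>t .$$
The last integral is therefore at most $\min_b\beta(x_i\mid\Delta_{T\setminus i}(b))$. Each $T$ contributes at most $q(\mathbf x)$, and there are $|V|$ such sets. $\square$

**Proof of Theorem 1.** Choose one number $p_i(a_{-i})\in[0,1]$ for each edge, and put
$$L_p(a)=\sum_iw_i(a)\,|p_i(a_{-i})-a_i|.$$
This is affine in $p$. Apply the minimax theorem, with $\mu$ ranging over distributions on the cube, and minimize edge by edge:
$$\min_p\max_aL_p(a)=\max_\mu\sum_{\text{edges }\{a,a^{\oplus i}\}}w_i(a)\min\{\mu(a),\mu(a^{\oplus i})\}.$$
With $V_t=\{a:\mu(a)>t\}$, the sum equals $\int_0^1W(V_t)\,dt$. By Lemma 2, it is at most $q(\mathbf x)\int_0^1|V_t|\,dt=q(\mathbf x)$.

It remains to obtain one function of $(x,\Delta)$. Fix an ordering of each finite multiset of covariates. Average an optimal $p$ over the permutations of $[N]$ that preserve this covariate sequence. They preserve the weights, so the bound persists. After averaging, $p_i(a_{-i})$ depends only on $x_i$ and the multiset $\Delta_{-i}(a)$. The pair $(x,\Delta)$ determines the multiset of covariates, so these choices define a single predictor. $\square$

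**Proof of Theorem 2.** *Fairness and upper bound.* The two decisions of $i$ differ only if step 2 keeps them. When $x_i\in Z_h$, this has probability at most $\alpha$ under $h$.

Under $g$, step 3 is reached with probability $\beta(x_i\mid\Delta_{-i}(a))$. The decision then changes exactly when $\hat a\ne a_i$. Theorem 1 bounds the expected total by $q(\mathbf x)$. Every subcohort has price at most $q(\mathbf x)$, so $\mathrm{OPT}\le q$.

*Lower bound.* Fix an $\alpha$-fair procedure, a subcohort $T$, an index $i\in T$ with $x_i$ split by $D$, and the other attributes. Let $\varphi$ be the probability, given the other outcomes, that the pair given to $i$ equals $(D(x_i,0),D(x_i,1))$. Fairness makes $\varphi$ a certification test.

Under $g$, the pair therefore differs from the original in some coordinate with probability at least $\beta(x_i\mid\Delta_{T\setminus i}(a))$. Its law does not depend on $a_i$. For uniform $a_i$, the decision received thus changes with at least half that probability. Averaging over the other attributes and summing gives
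$$2^{-|T|}\sum_aC_\Pi(T,a)\ge\frac12\sum_{i\in T}\min_b\beta\big(x_i\mid\Delta_{T\setminus i}(b)\big).$$
Maximizing over $T$ gives $\mathrm{OPT}_{\rm coin}\ge q/2$. The middle inequality is immediate.

*Sharpness.* Take deterministic models $g(x,a)=a$ and $h\equiv0$, with $\mathcal H=\{g,h\}$, stratum protection, $D=g$ and $\alpha=0$. Then $\beta(x\mid\Delta)=1$ if all attributes in $\Delta$ are zero, and $\beta(x\mid\Delta)=0$ otherwise. So $q=1$. On $m$ individuals with coin-flip attributes, our procedure makes $m2^{-m}\le1/2$ changes in expectation. Thus $\mathrm{OPT}_{\rm coin}=1/2$.

Now take any fair procedure. When all other attributes are zero, it must give $i$ equal decisions, say equal to $1$ with probability $p_i$. The zero assignment costs at least $\sum_ip_i$, and the $i$-th unit assignment costs at least $1-p_i$. These $N+1$ costs sum to at least $N$, so $\mathrm{OPT}\ge N/(N+1)$. $\square$

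**Proof of Theorem 3.** *(a)* Call a design $\Delta$ *feasible* if some $h\in\mathcal H$ agrees with $D$ on it. Call $x$ *uncertified given $\Delta$* if such an $h$ can be chosen with $x\in Z_h$. Set $\beta(x\mid\Delta)=1$ when all three of the following hold, and set it to zero otherwise:

- $D$ splits $x$;
- $x$ is uncertified given $\Delta$;
- both $\Delta+(x,0)$ and $\Delta+(x,1)$ are feasible.

This is an uncertainty function. For any $T$, let $I$ be the set of $i\in T$ whose minimum in Definition 2 equals one. By monotonicity, $\beta(x_i\mid\Delta_{I\setminus i}(b))=1$ for all $i\in I$ and all $b$. So $(x_i)_{i\in I}$ is contested, and $q\le\mathrm{pd}(\mathcal H,D)$.

Let $\Delta$ consist of the sampled cells at which $D$ is correct. If $x$ is uncertified given $\Delta$, give both attribute values the decision $D(x,\hat a)$; otherwise keep $D(x,\cdot)$. Here $\hat a$ is the value $a$ for which $\Delta+(x,a)$ is feasible, if there is exactly one. In all other cases, $\hat a$ is drawn from the predictor of Theorem 1. The true $h$ agrees with $D$ on $\Delta$, so no $x\in Z_h$ is split.

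Draw $n+1$ cells, and let $J$ index those at which $D$ is correct. The design $\Delta_J(a)$ is feasible. When $i\in J$ is left out, the rule errs on it only if $\beta(x_i\mid\Delta_{J\setminus i}(a))=1$ and the guess misses $a_i$. Theorem 1, applied to the cohort $J$, bounds the expected number of these errors by $\mathrm{pd}(\mathcal H,D)$. Exchangeability proves (a).

*(b)* Subsequences of contested sequences are contested. Take one of length $d=\min\{\mathrm{pd}(\mathcal H,D),n+1\}$, and draw $a\in\{0,1\}^d$ uniformly. Let the true model fit all the records $(x_j,a_j,D(x_j,a_j))$. Let $P$ draw each index $i\ge2$ with probability $1/(n+1)$, draw index $1$ otherwise, and return the corresponding cell. Then $D$ has zero error.

Fix $i\ge2$ and $a_{-i}$. Index $i$ is absent from the sample with probability $(1-\frac1{n+1})^n\ge1/e$. Conditional on this, the sample is i.i.d. from a distribution on the other records that does not depend on $a_i$. Those records are fitted by a model protecting $x_i$. The learner therefore leaves $x_i$ unsplit with probability at least $1-\alpha$.

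In that case it errs at $(x_i,a_i)$ with probability at least $1/2$, because $D(x_i,0)\ne D(x_i,1)$. Summing over $i\ge2$ gives average error at least $(1-\alpha)(d-1)/(2e(n+1))$. Some $a$ attains this bound.

*(c)* With $v=\mathrm{VC}(\mathcal H)$, the classical bounds are
$$\frac{\min\{v-1,n\}}{2e(n+1)}\le R_n^1\le\frac v{n+1}.$$
The upper bound is due to Haussler, Littlestone and Warmuth (1994). The lower bound is the argument of (b) with random labels on a shattered set. Together with (b) and $R_n^\alpha\ge R_n^1$, this gives the claimed lower bound.

For the upper bound, learn an unconstrained rule from $\lfloor n/2\rfloor$ records and apply (a) with the rest. This gives $R_n^\alpha\le R_n^0\le2(v+\mathrm{pd}(\mathcal H))/n$. $\square$

**Proof of Theorem 4.** *(a)* We use the following consequence of finite fat-shattering dimensions (Alon et al., 1997). For all $\eta,\delta>0$ there is a sample size such that, under every distribution and with probability at least $1-\delta$, the empirical squared loss of every member of $\mathcal R$ is within $\eta$ of its expectation.

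Let $\mathcal V$ contain the risks whose empirical loss is within $2\eta$ of the infimum, and choose $\hat r\in\mathcal V$. On the event above, the true risk $r$ lies in $\mathcal V$, and every $r'\in\mathcal V$ has $\mathbb E_P(r'-r)^2\le4\eta$. Hence
$$\mathbb E_P(r'-\hat r)^2\le\rho:=16\eta\qquad\text{for all }r'\in\mathcal V.\tag{2}$$

Fix $\gamma$, and let $\hat D=\mathbb I(\hat r\ge1/2)$. Let $U$ be the set of $x$ such that $\hat D$ splits $x$, both values $\hat r(x,a)$ are at distance at least $\gamma$ from $1/2$, and some member of $\mathcal V$ protects $x$. Choose such a member $r_x$ for each $x\in U$. Put
$$M(x,x')=\sum_a\big(r_x(x',a)-\hat r(x',a)\big)^2,\qquad\kappa=\frac1{4(s_\gamma+1)}.$$

We claim that for every distribution $Q$ on a finite set $U_0\subseteq U$, some $x\in U_0$ has $\mathbb E_{x'\sim Q}M(x,x')\ge\kappa$. Otherwise, draw $2(s_\gamma+1)$ independent points from $Q$. For each $i$, the sum $\sum_{j\ne i}M(x_i,x_j)$ has mean below $1/2$. By Markov's inequality, some draw has more than $s_\gamma$ indices for which this sum is at most one. They form a $\gamma$-star with $r_0=\hat r$, a contradiction.

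By the minimax theorem, some convex combination $f$ of the functions $(r_x-\hat r)^2$ satisfies $f(x',0)+f(x',1)\ge\kappa$ on $U_0$. Exhaust $U$ by finite sets and take a pointwise convergent subsequence. The limit $f$ satisfies this inequality on all of $U$ and is constructed from the sample alone. By (2) and dominated convergence, $\mathbb E_Pf\le\rho$.

Now modify $\hat D$ at the points that it splits. If some cell has $|\hat r-1/2|<\gamma$, overwrite one such cell with the other cell's decision. If $x\in U$, overwrite a cell with the larger value of $f$. Since $r\in\mathcal V$, no $x\in Z_r$ remains split.

Cells overwritten in the second way have $f\ge\kappa/2$, so their total probability is at most $2\rho/\kappa$. The excess error of a fixed decision at a cell is $2$-Lipschitz in the risk. Comparing $r$ with $\hat r$, the total excess error is at most
$$2\sqrt\rho+2\gamma+8(s_\gamma+1)\rho .$$
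Choose first $\gamma$ and then $\eta$ small enough.

*(b)* In a $\gamma$-star, each $j\ne i$ with $x_j\in Z_{r_i}$ contributes at least $2\gamma^2$ to the sum in Definition 4. The graph joining such pairs therefore has average degree at most $1/\gamma^2$. By Turán's theorem, it has an independent set of size at least $N/(1+\gamma^{-2})$. So there are arbitrarily long $\gamma$-stars in which $x_j\in Z_{r_i}$ exactly when $j=i$. Their points are necessarily distinct.

Take such a star of length $N$, and let $P$ be uniform on its $2N$ cells. Under $r_i$, the event $X\in Z_{r_i}$ is the event $X=x_i$. The learner thus splits $x_i$ with probability at most $\alpha$.

Since $\mathbb E_P(r_i-r_0)^2\le3/(2N)$, the laws of $n$ records under $r_i$ and $r_0$ are within total variation distance $n\sqrt{3/(2N)}$. Under $r_0$, each unsplit $x_i$ adds at least $\gamma/N$ to the excess error. The expected excess error is therefore at least
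$$\gamma\Big(1-\alpha-n\sqrt{3/(2N)}\Big).$$
Let $N\to\infty$. $\square$

**Proof of Proposition 1.** Fix $i$, and let $G=\sum_{j\ne i}z(x_j,a_j)z(x_j,a_j)^\top$. Put $u(a)=z(x_i,a)^\top G^+z(x_i,a)$ if $z(x_i,a)$ is in the range of $G$, and $u(a)=\infty$ otherwise. Let $\bar u=\max_au(a)$. Let $\tau$ be the mean effect at $x_i$, and let $\hat\tau$ be its least-squares estimate from the other records.

Keep both decisions if $\bar u<\infty$ and $|\hat\tau|>t:=\sqrt{2\bar u\log(2/\alpha)}$. Otherwise give both attribute values the decision $D(x_i,\hat a)$, where $\hat a$ minimizes $u$.

When $\bar u<\infty$, the estimate $\hat\tau$ is unbiased and linear in the outcomes, with squared coefficients summing to at most $4\bar u$. Hoeffding's inequality gives $\mathbb P(|\hat\tau-\tau|>t)\le\alpha$, which proves fairness. Also $\mathrm{Var}(\hat\tau)\le\bar u$.

Suppose $|\tau|\ge\gamma$ and $\bar u<\infty$. Failure to certify implies $\gamma^2\le2t^2+2(\hat\tau-\tau)^2$. It therefore has probability at most $K\bar u$, where $K=(4\log(2/\alpha)+2)/\gamma^2\ge1$. This bound is trivial when $\bar u=\infty$.

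A change also requires $a_i\ne\hat a$, and then $u(a_i)=\bar u$. So its probability is at most $K\min\{1,u(a_i)\}\le2K\ell_i$, where $\ell_i=u(a_i)/(1+u(a_i))$, read as one when $u(a_i)=\infty$. By the Sherman–Morrison formula, $\ell_i$ is the leverage of record $i$ in the full design. Leverages sum to the rank of the design, which is at most $d$. $\square$
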